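# Compact formulations of the Steiner tree polytope: a dichotomy for classes closed under labelled minors

Claude

*Autonomous unpublished manuscript*

We determine when the Steiner tree polytope has an extended formulation of polynomial size, for every class of instances closed under labelled minors. In such a minor, a contracted vertex may take the type, terminal or Steiner, of any vertex merged into it. The polytope, with or without vertex variables, has such a formulation if and only if the class omits some planar instance without terminals. Its dominant has one if and only if the class omits some planar instance. In these cases the formulation can be constructed in polynomial time, with an exponent depending on the class. In all other cases, size $2^{\Omega(n^{1/4})}$ is needed. The construction uses a structure theorem of Protopapas, Thilikos and Wiederrecht.

*Key words:* Steiner tree, polyhedral characterization, extended formulations, projection, graph minors, arborescences.

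## 1. Introduction

Goemans [9] showed that the generalized subtour elimination constraints give a complete description of the vertex-weighted Steiner tree polytope of a series–parallel graph. They also do so in an arbitrary graph when every vertex is a terminal. The reasons are unrelated: the first case rests on decomposition, the second on the greedy algorithm. In this paper, we ask how far the two can be combined into one exact formulation of polynomial size. For classes closed under labelled minors, we find that the only obstruction is a large grid minor with a Steiner vertex in every branch set. For the dominant, the only obstruction is a large grid minor with both a Steiner vertex and a terminal in every branch set.

In Section 2, we state the results and relate them to earlier work. Section 3 contains the lower bound. In Section 4, we show that, in the absence of the obstruction, all trees of the graph can be decomposed using one polynomial family of vertex sets. The formulation is given in Section 5. It couples the flow polyhedron of a dynamic program with arborescence cut constraints that are conditioned on the decisions of that program. The dynamic program alone does not solve the problem, since it may ignore most of the terminals, but the coupled system is exact. In Section 6, we project it to obtain the two dichotomies.

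## 2. Problem statement and results

### 2.1. Definitions

An *instance* is a pair $(G,T)$, where $G=(V,E)$ is a simple graph on $n$ vertices and $T\subseteq V$ is the set of *terminals*. The vertices of $N=V\setminus T$ are *Steiner vertices*, and an edge between $T$ and $N$ is *mixed*. For $S\subseteq V$, let $\Gamma(S)$ be the set of vertices outside $S$ that have a neighbour in $S$.

A *Steiner tree* is a tree $(U,F)$ of $G$ with $T\subseteq U$. We allow $T=\emptyset$. Let
$$P(G,T)=\operatorname{conv}\{(\chi^F,\chi^U): (U,F)\text{ is a Steiner tree}\}\subseteq\mathbb R^E\times\mathbb R^V,$$
with coordinates $(x,y)$. Its projection $P_x(G,T)$ onto the $x$ variables is the *Steiner tree polytope*. Adding the nonnegative orthant to these polytopes gives their *dominants* $P^\uparrow(G,T)$ and $P_x^\uparrow(G,T)$.

An *extended formulation* of a polyhedron is a linear system whose solution set has that polyhedron as an affine image. Its *size* is the number of inequalities. The minimum size does not increase on passing to a face or to an affine image. A family of polyhedra is *compact* if it has extended formulations of size polynomial in $n$.

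A *model* of a graph $H$ in $G$ consists of disjoint connected *branch sets* $D_v\subseteq V$, $v\in V(H)$, such that $D_u$ and $D_v$ are adjacent whenever $uv\in E(H)$. An instance $(H,T')$ is a *labelled minor* of $(G,T)$ if $H$ has a model in which $D_v$ meets $T$ for $v\in T'$ and meets $N$ for $v\notin T'$. A class of instances is *closed* if it contains all labelled minors of its members.

For $R\subseteq V$, a minor is *$R$-rooted* if it has a model whose branch sets all meet $R$. The *bidimensionality* $\operatorname{bd}(R)$ is the largest $k$ such that the $k\times k$ grid is an $R$-rooted minor of $G$ (see [16]).

### 2.2. Results

**Theorem 1.** *For a closed class $\mathcal C$, the following are equivalent:*

(i) *some planar instance without terminals is not in $\mathcal C$;*

(ii) *$\operatorname{bd}(N)$ is bounded on $\mathcal C$;*

(iii) *$P(G,T)$ is compact on $\mathcal C$;*

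(iv) *$P_x(G,T)$ is compact on $\mathcal C$.*

**Theorem 2.** *For a closed class $\mathcal C$, the following are equivalent:*

(i) *some planar instance is not in $\mathcal C$;*

(ii) *$P^\uparrow(G,T)$ is compact on $\mathcal C$;*

(iii) *$P_x^\uparrow(G,T)$ is compact on $\mathcal C$.*

In both theorems, when (i) holds we construct the formulations in polynomial time. When it fails, size $2^{\Omega(n^{1/4})}$ is needed for infinitely many members of $\mathcal C$, and linear optimization is NP-hard.

The upper bounds come from one statement about the directed problem. Let $\vec E$ contain both orientations of every edge, and let $r\in T$. A *Steiner arborescence* is a Steiner tree directed away from $r$. For $R\subseteq V$, let
$$Q(R)=\operatorname{conv}\{(\chi^F,\chi^{U\cap R}):(U,F)\text{ is a Steiner arborescence}\}+\bigl(\mathbb R_+^{\vec E}\times\{0\}\bigr)\subseteq \mathbb R^{\vec E}\times\mathbb R^R.$$

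**Theorem 3.** *Fix $k$. Suppose that $G$ is connected, $r\in R\cap T$, every mixed edge has an end in $R$, and $\operatorname{bd}(R)<k$. Then an extended formulation of $Q(R)$ can be constructed in polynomial time.*

### 2.3. Earlier work

Compact formulations are known for spanning trees and arborescences (Wong [19], Martin [14]). The method of Martin, Rardin and Campbell [15] turns dynamic programs into formulations. It applies to Steiner trees in graphs of bounded treewidth. For the dominant, it also applies to the algorithms for boundedly many terminals (Dreyfus and Wagner [3]) and for planar graphs with terminals on boundedly many faces (Erickson, Monma and Veinott [6]). Theorems 1 and 2 cover all these cases, although with larger exponents. Theorem 1 also covers, for instance, graphs on a fixed surface whose *Steiner vertices* lie on boundedly many faces. We know of no earlier compact formulation even for one face in the plane.

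Further polynomial algorithms, under restrictions on minors rooted at the terminals, are due to Jansen and Swennenhuis [13] and to Groenland, Nederlof and Koana [11]. Protopapas, Thilikos and Wiederrecht [16] conjectured polynomial solvability whenever $\operatorname{bd}(T)$ is bounded; see also [10]. This follows from the special case $R=T$ of Theorem 3.

Our concern is with formulations, and an algorithm need not yield one (Rothvoss [18]). The difficulty is visible in Theorem 1. Given the costs, one may discard all edges of $G[T]$ outside a minimum spanning forest. Every remaining cycle meets $N$, so the remaining graph has bounded treewidth, and optimization is easy. But the forest depends on the costs and has exponentially many possible values, whereas a formulation must serve all costs at once.

We borrow several ideas. The restriction of a dynamic program to a polynomial family of vertex sets is from [6], and its linearization is from [15]. The dual ascent of Lemma 10 is that of Edmonds [4] and Fulkerson [7]. The treatment of vortices in Lemma 8 follows Grohe [12].

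## 3. Planar instances

Avis and Tiwary [1] proved that, for every $m$, some planar graph on $O(m)$ vertices has a stable set polytope whose extended formulations all have size $2^{\Omega(m^{1/4})}$. We transfer this bound by a variant of the usual reduction from vertex cover.

**Proposition 4.** *There are infinitely many planar instances for which $P_x^\uparrow(G,T)$ needs size $2^{\Omega(n^{1/4})}$, and infinitely many planar graphs for which $P_x(G,\emptyset)$ does.*

**Proof.** Let $H$ be a plane graph on $m$ vertices, and obtain $H'$ by attaching a pendant edge $vv'$ to each vertex $v$. The Steiner vertices of $G$ are the vertices of $H'$. Subdivide each edge $e$ of $H'$ by a terminal $t_e$. In each face of $H'$, place a terminal adjacent to all vertices of $H'$ on that face. The graph $G$ is planar and has $O(m)$ vertices.

For $S\subseteq V(H')$, the graph $G[T\cup S]$ is connected iff $S$ is a vertex cover of $H'$. Necessity comes from the terminals $t_e$. For sufficiency, the terminals of two faces sharing an edge are linked through an end of that edge in $S$, and the dual graph is connected.

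A Steiner tree with vertex set $T\cup S$ has $|T|+|S|-1$ edges, and $|S|\ge m$. Equality holds iff $S=K\cup\{v':v\notin K\}$ for a vertex cover $K$ of $H$. In that case the tree uses the edge $vt_{vv'}$ iff $v\in K$. Hence $x(E)=|T|+m-1$ defines a common face of $P_x(G,T)$ and $P_x^\uparrow(G,T)$ that projects onto the vertex cover polytope of $H$. The latter is affinely equivalent to the stable set polytope, which proves the first assertion.

Now obtain $G'$ from $G$ by attaching a pendant edge to every terminal. The face of $P_x(G',\emptyset)$ on which these edges have value 1 projects onto $P_x(G,T)$. □

## 4. Decomposition

We use the following standard facts about the treewidth $\operatorname{tw}$. In a tree-decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* at a node is the graph induced by its bag, with the adhesion sets at that node made into cliques.

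- **(F1)** Every planar graph is a minor of a grid. The $g\times g$ grid has treewidth $g$ for $g\ge2$, and graphs without this minor have treewidth bounded in terms of $g$ [17].
- **(F2)** The treewidth of a connected graph is bounded in terms of its Euler genus and its diameter [5].
- **(F3)** If all torsos of a tree-decomposition have treewidth at most $w$, so does the graph.
- **(F4)** Assign to each vertex $v$ of a graph $M$ a connected set $D_v$ in a graph $M_1$. Suppose that adjacent vertices receive intersecting or adjacent sets, and that no vertex of $M_1$ is in more than $c$ sets. Then $\operatorname{tw}(M)+1\le c(\operatorname{tw}(M_1)+1)$. (Replace each bag by the set of those $v$ for which $D_v$ meets it.)

A *$Y$-contraction* of a graph is a minor with vertex set $Y$ in which the branch set of each $y$ meets $Y$ exactly in $y$, and in which all adjacencies between branch sets are kept. By splitting branch sets, we see that every $Y$-rooted minor is a minor of a $Y$-contraction.

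### 4.1. Covering the mixed edges

**Lemma 5.** *Let $H$ be a minor of the $g\times g$ grid, and suppose that $(H,T')$ is not a labelled minor of $(G,T)$. If $R$ is the vertex set of a matching of mixed edges, then $\operatorname{bd}(R)<g^5(g^2+1)$.*

**Proof.** Suppose that there is an $R$-rooted grid of side $g^5(g^2+1)$. Divide it into square blocks of side $g^2+1$, and identify each block with the union of its branch sets. In each block select a vertex of $R$, and call the vertex matched to it the *partner* of the block. Distinct blocks have distinct partners.

Divide the rows of blocks into $g$ consecutive groups of $g^4$, and do the same with the columns. Choose one row or column from each group, uniformly and independently. They meet in $g^2$ blocks $B_{ab}$. If $a\ne a'$, the partner of $B_{ab}$ is independent of the row chosen in group $a'$. It therefore lies in $B_{a'b'}$ with probability at most $g^{-4}$. The same holds if $b\neq b'$. There are fewer than $g^4$ ordered pairs, so for some choice no chosen block contains the partner of another.

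Add to each chosen block its partner. Two chosen blocks that are consecutive in a row are joined by $g^2+1$ disjoint segments of grid rows. One of these segments contains none of the $g^2$ partners; add it to one of the two blocks. Proceed likewise in the columns. The row segments avoid the chosen columns of blocks, so all the segments are disjoint.

We obtain a model of the $g\times g$ grid in which every branch set contains both ends of a mixed edge. Hence $(H,T')$ is a labelled minor of $(G,T)$, a contradiction. □

### 4.2. A polynomial family of sets

Call a rooted tree-decomposition *nice* if all bags contain $r$, the root and the leaves have bag $\{r\}$, and every non-leaf node is of one of three kinds. It *introduces* one vertex to the bag of its only child, or it *forgets* one vertex from that bag, or it *joins* two children with the same bag as its own.

Given $R\subseteq X\subseteq V$ and a component $C$ of $G-X$, write $R(C)=\Gamma(C)\cap R$. Let $E^+$ be the set of all pairs $uv$, $u\ne v$, such that $u\in R(C)$ and $v\in C\cup\Gamma(C)$ for some such $C$.

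**Proposition 6.** *For every $k$ there is a $w$ with the following property. If $r\in R$ and $\operatorname{bd}(R)<k$, one can construct in polynomial time a set $X\supseteq R$ and a list $\mathcal F$ of subsets of $X$ such that:*

(i) *$|R(C)|\le w$ for every component $C$ of $G-X$;*

(ii) *for every forest $F\subseteq E$, the graph $(V,F\cup E^+)$ has a nice tree-decomposition with bags of size at most $w$ in which, for every node, the set of vertices of $X$ forgotten at or below that node belongs to $\mathcal F$.*

The tree-decomposition in (ii) depends on $F$, but $X$ and $\mathcal F$ do not.

For the proof we need a structure theorem. Call a graph $H$ *$\kappa$-embedded* if $H=H_0\cup H_1\cup\dots\cup H_\ell$ with $\ell\le\kappa$, where:

- $H_0$ is drawn in a surface of Euler genus at most $\kappa$;
- the *vortices* $H_1,\dots,H_\ell$ are disjoint, and there are disjoint closed discs of which the $i$th meets the drawing exactly in $\Omega_i=V(H_0)\cap V(H_i)$, on its boundary;
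- $H_i$ has a path-decomposition $(B_\omega:\omega\in\Omega_i)$ of width at most $\kappa$, indexed in boundary order, with $\omega\in B_\omega$.

**Theorem 7** (Protopapas, Thilikos and Wiederrecht [16, Theorem 1.4], for one colour). *For every $k$ there is a $\kappa$ with the following property. If $\operatorname{bd}(R)<k$, then $G$ has a tree-decomposition $(\beta_t)$ with adhesion sets of size at most $\kappa$ in which every node $t$ satisfies* (a) *or* (b).

(a) *The node $t$ is a leaf with neighbour $d$, and $\beta_t\setminus\beta_d$ misses $R$.*

(b) *Deleting at most $\kappa$ apex vertices from the torso at $t$ leaves a $\kappa$-embedded graph. The apex vertices and the vortices together contain $R\cap\beta_t$. They also contain $\beta_t\cap\beta_d$ for each neighbour $d$ such that the bags on the side of $d$ contain a vertex of $R\setminus\beta_t$.*

*For fixed $k$, this structure can be found in polynomial time.*

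We first treat a single embedded graph.

**Lemma 8.** *Let $H$ be $\kappa$-embedded, let $W$ be the set of vertices in its vortices, and let $Y$ consist of $W$ and its neighbours. If $Y\neq\emptyset$, one can construct a tree $\Theta$ on $Y$, not necessarily a subgraph of $H$, of maximum degree at most $\kappa+3$, such that all $Y$-rooted minors of $H\cup\Theta$ have treewidth at most $w_1=w_1(\kappa)$.*

**Proof.** Let $\Omega=\bigcup_i\Omega_i$. At each $\omega\in\Omega$, order the edges of $H_0$ by turning around $\omega$ from one side of the disc to the other. Every vertex of $Y\setminus W$ has a neighbour in $\Omega$; assign it to one such neighbour. The tree $\Theta$ consists of:

- a path through $\Omega_1,\dots,\Omega_\ell$ in turn, each in boundary order;
- for each $v\in W\setminus\Omega$, an edge to one $\omega$ with $v\in B_\omega$;
- for each $\omega$, a path from $\omega$ through the vertices assigned to it, in the order of their edges at $\omega$.

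The degree bound is immediate.

Let $M$ be a $Y$-contraction of $H\cup\Theta$. The vertices of $W$ have no neighbours outside $Y$, so their branch sets are singletons. Hence $M=M_0\cup H_1\cup\dots\cup H_\ell\cup\Theta$, where $M_0$ is a minor of $H_0$, drawn with the same edges at $\Omega$ in the same order.

Construct $M_1$ from $M_0$ as follows. For each $\omega$, subdivide every edge at $\omega$ close to $\omega$, and join these new vertices in order by a path $Q_\omega$. In the $i$th disc, draw a path through $\Omega_i$ in order and a new hub adjacent to all of $\Omega_i$. The graph $M_1$ lies in the same surface, and each of its vertices is within distance 3 of a hub. Its components thus have diameter less than $7\kappa$, and $\operatorname{tw}(M_1)$ is bounded by (F2).

For $v\in W$, let $D_v$ be the union of $\{\omega\}\cup V(Q_\omega)$ over all $\omega$ with $v\in B_\omega$. For $v\in Y\setminus W$ assigned to $\omega$, let $D_v$ consist of $v$ and a subpath of $Q_\omega$. This subpath starts on the edge $\omega v$ and stops just before the edge to the next vertex assigned to $\omega$, or at the end of $Q_\omega$.

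These sets are connected, and no vertex is in more than $\kappa+2$ of them. The ends of each edge of $M$ receive intersecting or adjacent sets, except for the fewer than $\kappa$ edges of $\Theta$ between different sets $\Omega_i$. Each exceptional edge adds at most 1 to the treewidth, so (F4) completes the proof. □

**Proof of Proposition 6.** Throughout, "bounded" means bounded in terms of $k$.

Take the decomposition of Theorem 7. Any bag of at most $\kappa$ vertices satisfies (b). If no node satisfies (b), there are just two nodes, and we insert their adhesion set as a bag between them. Root the tree at a node satisfying (b). Let $\alpha_t$ be the adhesion set between $t$ and its parent, with $\alpha_t=\emptyset$ at the root.

We may assume that at most two children of any node have the same adhesion set. Indeed, children with a common adhesion set $\alpha$ can be hung from a binary tree of new nodes with bag $\alpha$. This does not affect (a) or (b) at the old nodes.

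Let $V_t$ be the set of vertices that occur in bags at or below $t$ but not in $\alpha_t$. Call $t$ *active* if $V_t$ meets $R$. The active nodes form a subtree containing the root, and all of them satisfy (b).

For active $t$, let $H_t$ be the torso minus its apex vertices. Let $W_t$, $Y_t$ and $\Theta_t$ be given by Lemma 8; all three are empty if there is no vortex. Let $A_t$ consist of the apex vertices and $\alpha_t$, so that $|A_t|\le2\kappa$. Define
$$X_t=A_t\cup Y_t,\qquad X=\bigcup_{t\text{ active}}X_t .$$

By (b), the set $A_t\cup W_t$ contains $R\cap\beta_t$ and every adhesion set between $t$ and an active neighbour. It follows that $X\cap\beta_t=X_t$. It also follows that $R\subseteq X$, because the highest node whose bag contains a given vertex of $R$ is active. The sets
$$L_t=(\beta_t\setminus X_t)\cup\bigcup\{V_s: s\text{ is an inactive child of }t\},\qquad t\text{ active},$$
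partition $V\setminus X$, and $\Gamma(L_t)\subseteq X_t$. So each component of $G-X$ lies in one $L_t$.

*Claim 1.* For a component $C\subseteq L_t$, either $R(C)\subseteq A_t$, or $C\subseteq V_s$ and $\Gamma(C)\subseteq\alpha_s$ for an inactive child $s$ of $t$.

*Proof of Claim 1.* Let $u\in R(C)\setminus A_t$, so that $u\in W_t$. Suppose that $C$ meets $\beta_t$, and take a shortest path in $G[C\cup\{u\}]$ from $u$ to a vertex $v\in C\cap\beta_t$. Its interior is empty or lies in one $V_s$. Thus $uv$ is an edge of $H_t$ and $v\in Y_t\subseteq X$, a contradiction. Hence $C$ lies in one $V_s$. Since $V_s$ misses $X$, we have $\Gamma(C)\subseteq\alpha_s$.

Claim 1 proves (i). For (ii), we connect the trees $\Theta_t$. Take a new vertex $p_t$ for each active $t$, and let $X'$ consist of $X$ and these vertices. The sets $X_t\setminus\alpha_t$ partition $X$. The edges of $\Theta_t$ that avoid $\alpha_t$ form a forest on $X_t\setminus\alpha_t$ with boundedly many components. Keep these edges, and join $p_t$ to one vertex of each component.

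Since $\operatorname{tw}(H_t[W_t])\le w_1$, we can order $W_t$ so that every vertex has at most $w_1$ later neighbours in $H_t$. Let $s$ be an active child of $t$. If $\alpha_s\subseteq A_t$, join $p_s$ to $p_t$. Otherwise join $p_s$ to the first vertex of the clique $\alpha_s\setminus A_t\subseteq W_t$. A vertex receives such edges for only one $t$, and it receives at most $2\cdot2^{2\kappa+w_1}$ of them. The result is a tree $\Theta$ on $X'$ whose maximum degree $\Delta$ is bounded.

Let $G'$ be the union of $G$, $E^+$ and $\Theta$. The components of $G'-X'$ are those of $G-X$, and they have the same neighbours.

*Claim 2.* Every $X'$-rooted minor of $G'$ has treewidth at most $w_1+2\kappa+2$.

*Proof of Claim 2.* Let $M$ be an $X'$-contraction with branch sets $D_v$. Give each active node $t$ the bag $X_t\cup\{p_t,p_{t^-}\}$, where $t^-$ is the parent of $t$, if any. An edge of $M$ is an edge of $G'[X']$ or has both ends in some $\Gamma(C)$. In either case it lies in one of these bags. We thus have a tree-decomposition of $M$, with adhesion set $\alpha_s\cup\{p_t\}$ between $t$ and its child $s$.

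Fix $t$, and delete $A_t\cup\{p_t,p_{t^-}\}$ from the torso of $M$ at $t$. By (F3) and Lemma 8, it suffices to show that the remaining graph, whose vertex set is $Y_t\setminus A_t$, is a $Y_t$-rooted minor of $H_t\cup\Theta_t$.

In the decomposition of $G$, call the union of the bags in a component of the tree minus $t$ a *side*. Every edge of $G'[V\setminus A_t]$ belongs to $H_t\cup\Theta_t$ or has both ends in one side. This is clear for the edges of $G$ and $\Theta$, and for the edges of $E^+$ arising from a component $C\subseteq L_{t'}$ with $t'\ne t$. For $C\subseteq L_t$ it follows from Claim 1.

A vertex outside $\beta_t$ is in only one side, and each side meets $\beta_t$ in a clique of the torso. Therefore, if a path of $G'[V\setminus A_t]$ meets $\beta_t$ exactly in its two ends, these ends are adjacent in $H_t\cup\Theta_t$.

For $v\in Y_t\setminus A_t$ we have $D_v\subseteq V\setminus A_t$. So the sets $D_v\cap\beta_t$ are connected in $H_t\cup\Theta_t$, and two of them are adjacent whenever the corresponding sets $D_v$ are. The other edges of the torso of $M$ lie inside cliques $\alpha_s\setminus A_t$ of $H_t$. This proves the claim.

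Now let $F$ be a forest, and let $J=(V,F\cup E^+)\cup\Theta$. Every cycle of $J$ meets $X'$. Given a $2g\times2g$ grid minor of $J$, merging $2\times2$ blocks therefore gives an $X'$-rooted $g\times g$ grid minor of $G'$. By Claim 2 and (F1), $\operatorname{tw}(J)$ is bounded. Thus $J$ has a nice tree-decomposition whose bags have size at most some bounded $w\geq2\kappa$.

Let $D$ be the set of vertices of $X'$ forgotten at or below a node. Every edge of $\Theta$ leaving $D$ ends in the bag of that node. Hence $D\cap X$ belongs to
$$\mathcal F=\{D\cap X:\ D\subseteq X',\text{ at most }\Delta w\text{ edges of }\Theta\text{ leave }D\}.$$
Since $\Theta$ is connected, the edges leaving $D$ determine $D$ up to complementation. So $\mathcal F$ can be listed in polynomial time. Deleting the vertices $p_t$ from the bags, and suppressing the nodes that introduce or forget them, gives (ii). □

## 5. Polyhedral characterization

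In this section we prove Theorem 3. Let $X$, $\mathcal F$ and $w$ be given by Proposition 6.

Since $X$ meets every mixed edge, each component of $G-X$ consists only of terminals or only of Steiner vertices. A component $C$ of the first kind is a *cell*. Put $Z(C)=\Gamma(C)\cap N$. Then $Z(C)\subseteq R(C)$, so $|Z(C)|\le w$. Let $Z(v)=Z(C)$ if $v$ lies in a cell $C$, and $Z(v)=\emptyset$ otherwise.

A set $\sigma\subseteq Z(C)$ will record which Steiner neighbours of $C$ are in the tree. Let $\vec E(C,\sigma)$ be the set of arcs with head in $C$ and tail not in $Z(C)\setminus\sigma$. The pair $(C,\sigma)$ is *admissible* if one of these arcs enters $C$. Since $C$ is connected, every nonempty subset of $C$ is then entered by an arc of $\vec E(C,\sigma)$.

We use three kinds of *tokens*:

- the vertices $v\in X$;
- the admissible pairs $(C,\sigma)$;
- the pairs $(a,\sigma)$ with $a=(u,v)\in\vec E$, $\sigma\subseteq Z(v)$ and $u\notin Z(v)\setminus\sigma$.

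### 5.1. Derivations

A *state* is a quadruple $(B,S,\Phi,\rho)$ with
$$B\subseteq V,\quad |B|\le w,\quad r\in B\cap T\subseteq S\subseteq B,\quad \Phi\in\mathcal F,\quad \Phi\cap B=\emptyset,$$
where $\rho$ is a reflexive and transitive relation on $S$. Informally, $B$ is a bag, $S$ is its part in the tree, $\Phi$ is the part of $X$ already processed, and $\rho$ records reachability.

The following *rules* derive a conclusion from at most two premises and may emit tokens. All premises and conclusions must be states.

1. *Start.* With no premise, conclude the state with $B=S=\{r\}$ and $\Phi=\emptyset$.
2. *Introduce.* Add a vertex $v\notin B$ to $B$. Optionally, also add $v$ to $S$ and $(v,v)$ to $\rho$.
3. *Arc.* For $a=(u,v)\in\vec E$ with $u,v\in S$ and $Z(v)\subseteq B$, replace $\rho$ by the transitive closure of $\rho\cup\{a\}$. Emit $(a,S\cap Z(v))$.
4. *Forget.* Remove a vertex $v\in B\setminus\{r\}$ from $B$, $S$ and $\rho$, and add it to $\Phi$ if $v\in X$. The following conditions refer to the premise.
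   - If $v\in S$, we require $(u,v)\in\rho$ for some $u\ne v$. If $v\in S\cap X$, emit $v$.
   - For every cell $C$ with $v\in Z(C)$, we require $Z(C)\subseteq B\cup\Phi$. If moreover $Z(C)\subseteq B$, we require $(C,S\cap Z(C))$ to be admissible, and emit it.
5. *Join.* From $(B,S,\Phi_1,\rho_1)$ and $(B,S,\Phi_2,\rho_2)$ with $\Phi_1\cap\Phi_2=\emptyset$, conclude $(B,S,\Phi_1\cup\Phi_2,\rho)$, where $\rho$ is the transitive closure of $\rho_1\cup\rho_2$.
6. *Finish.* The premise is the state $i^*$ with $B=S=\{r\}$ and $\Phi=X\setminus\{r\}$, and there is no conclusion. Emit $r$, and emit $(C,\emptyset)$ for each cell with $Z(C)=\emptyset$. These pairs are admissible because $G$ is connected.

There are polynomially many states and rules. A *derivation* is a finite rooted tree of rule applications in which the premises of each application are the conclusions of its children. It is *complete* if its root is Finish.

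A complete derivation need not describe a Steiner tree. It may use a vertex outside $X$ many times, and it may miss a terminal outside $X$. It does have the following properties.

**Lemma 9.** *Let $U_0$ be the set of vertices emitted by a complete derivation. Then:*

(i) *no vertex is emitted twice, and $T\cap X\subseteq U_0$;*

(ii) *if $((u,v),\sigma)$ is emitted, then $u,v\notin X\setminus U_0$ and $\sigma=U_0\cap Z(v)$;*

(iii) *for each cell $C$, exactly one token $(C,\sigma)$ is emitted, and $\sigma=U_0\cap Z(C)$;*

(iv) *every vertex of $U_0$ can be reached from $r$ along emitted arcs.*

**Proof.** In each state of the derivation, $\Phi$ is the set of vertices of $X$ forgotten so far. The conditions $\Phi\cap B=\emptyset$ and $\Phi_1\cap\Phi_2=\emptyset$ exclude repetitions. Hence each $v\in X\setminus\{r\}$ is forgotten exactly once.

From any state with $v\in B$, move towards the root until $v$ leaves $B$. We arrive at this unique Forget step, and the membership of $v$ in $S$ does not change on the way. Therefore $S\cap X=U_0\cap B$ in every state. This gives (i), (ii) and the value of $\sigma$ in (iii).

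Let $Z(C)\ne\emptyset$, and take a lowest step that forgets a vertex of $Z(C)$. Its premise has $\Phi\cap Z(C)=\emptyset$, hence $Z(C)\subseteq B$, and a token for $C$ is emitted. If two steps emitted such tokens, each would have in its bag the vertex forgotten by the other. Each would then lie below the other, which is impossible. This proves (iii).

By induction from the leaves, each pair in a relation $\rho$ is joined by a directed path of emitted arcs. By induction from the root, each vertex in a set $S$ is reachable from $r$. Indeed, a premise has a larger set $S$ than the conclusion only in a Forget step, where the first requirement applies. This proves (iv). □

### 5.2. Formulation

Discard the states that have no derivation, together with the rules involving them. This takes polynomial time.

Introduce a variable $\mu_q\ge0$ for each remaining rule $q$. For a token $\tau$, let $\mu[\tau]$ be the sum of $\mu_q$ over the rules emitting $\tau$. Let $m(q,i)$ be the number of times that state $i$ is a premise of $q$. Introduce a variable $z_a^\sigma$ for each token $(a,\sigma)$. The formulation is

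$$\sum_{q\text{ concluding }i}\mu_q=\sum_q m(q,i)\,\mu_q\quad\text{for all states }i,\qquad \mu_{\rm Finish}=1,\tag{1}$$

$$z_a^\sigma\ge\mu[a,\sigma]\quad\text{for all tokens }(a,\sigma),\tag{2}$$

$$\sum_{a\in\vec E(C,\sigma)\text{ entering }W}z_a^\sigma\ \ge\ \mu[C,\sigma]\quad\text{for admissible }(C,\sigma),\ \emptyset\ne W\subseteq C,\tag{3}$$

$$z_a\ge\sum_\sigma z_a^\sigma\quad(a\in\vec E),\qquad y_v=\mu[v]\quad(v\in R).\tag{4}$$

The same variables $z_a^\sigma$ serve in (2) and (3), so an arc used both by the dynamic program and to span a cell is paid for once.

By the max-flow min-cut theorem, (3) says that for each $v\in C$ the capacities $z^\sigma$ on $\vec E(C,\sigma)$ carry a flow of value $\mu[C,\sigma]$ from $V\setminus C$ to $v$. Writing out these flows, as in [19], gives a system of polynomial size.

### 5.3. Exactness

We need the dual ascent for arborescences [4, 7] in the following form.

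**Lemma 10.** *Let $(C,\sigma)$ be admissible and let $c\ge0$. There are a laminar family $\mathcal L(C,\sigma)$ of nonempty subsets of $C$ and multipliers $\pi^\sigma_W\ge0$ such that*
$$c_a^\sigma:=c_a-\sum\{\pi^\sigma_W:\ W\in\mathcal L(C,\sigma),\ a\text{ enters }W\}\ \ge\ 0\qquad(a\in\vec E(C,\sigma)).$$
*Moreover, the* tight *arcs, those with $c^\sigma_a=0$, enter every nonempty subset of $C$ and induce a strongly connected digraph on every $W\in\mathcal L(C,\sigma)$.*

**Proof.** While some nonempty $W\subseteq C$ is entered by no tight arc, choose a minimal such $W$ and raise its multiplier until an entering arc becomes tight. Each step creates a tight arc, so the process stops.

When $W$ is chosen, each of its nonempty proper subsets is entered by a tight arc, whose tail must be in $W$. So $W$ is strongly connected by tight arcs. An earlier set that meets $W$ is contained in $W$, since otherwise one of its tight arcs would enter $W$. □

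**Proof of Theorem 3.** Let $Q'$ be the projection of (1)–(4) onto $(z,y)$.

*Claim 1.* $Q(R)\subseteq Q'$.

*Proof of Claim 1.* Let $(U,F)$ be a Steiner arborescence. Apply Proposition 6(ii) to its underlying tree. Turn the nodes of the decomposition into Start, Introduce, Forget and Join steps with $S=B\cap U$, and end with Finish. For each $(u,v)\in F$, the set $\{u,v\}\cup Z(v)$ is a clique of the decomposed graph. Insert one Arc step for $(u,v)$ at a bag containing this clique.

We check the requirements of a step that forgets $v$. Each $Z(C)$ is a clique. So if it contains $v$, its other vertices are in the bag or were forgotten below.

By induction, $\rho$ contains every pair of vertices of $S$ joined by a directed path of arcs inserted so far. For a Join, split the path at the vertices of the bag and note that each piece comes from one child. If $v\in S$, let $u$ be the last vertex of $B\setminus\{v\}$ on the path from $r$ to $v$ in $F$. The vertices strictly between $u$ and $v$ were forgotten below. So all arcs of this subpath were inserted below, and $(u,v)\in\rho$.

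Finally, $(C,U\cap Z(C))$ is admissible because $F$ enters $C$. We thus have a complete derivation, with $U_0=U\cap X$.

Let $\mu_q$ count the uses of rule $q$, and put $z_a^\sigma=\mu[a,\sigma]$. Then (1) and (2) hold. So does (3), by Lemma 9(ii) and (iii), since $F$ enters every nonempty subset of a cell. Now (4) holds for $y=\chi^{U\cap R}$ and every $z\ge\chi^F$. This proves the claim.

For the reverse inclusion, note that every valid inequality $cz+fy\ge\gamma$ for $Q(R)$ has $c\ge0$. Fix such an inequality, and put $f_v=0$ for $v\in X\setminus R$. Apply Lemma 10 to every admissible pair, and put $c_a^\sigma=c_a$ for the arc tokens to which it assigns no value. Give the tokens the following *prices*:
$$v\mapsto f_v,\qquad (a,\sigma)\mapsto c_a^\sigma,\qquad (C,\sigma)\mapsto\sum_{W\in\mathcal L(C,\sigma)}\pi^\sigma_W .$$
The price of a rule or of a derivation is the total price of the tokens that it emits.

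*Claim 2.* Every complete derivation has price at least $\gamma$.

*Proof of Claim 2.* Let $U_0$ be as in Lemma 9, and put $\sigma_C=U_0\cap Z(C)$. Let $F_0$ consist of the emitted arcs and, for each cell $C$, the tight arcs of $\vec E(C,\sigma_C)$. Let $U$ be the set of vertices reachable from $r$ in $F_0$.

An arc of $\vec E(C,\sigma_C)$ entering $C$ has its tail in $(T\cap X)\cup\sigma_C\subseteq U_0$. Together with Lemma 9(ii), this shows that no arc of $F_0$ touches $X\setminus U_0$. By Lemma 9(iv), we get $U\cap X=U_0$. Since tight arcs enter every nonempty subset of a cell, $U$ contains all cells. Thus $T\subseteq U$.

The family $\mathcal L=\bigcup_C\mathcal L(C,\sigma_C)$ is laminar. Its members avoid $r$ and are strongly connected in $F_0$. Hence $F_0$ contains an arborescence $F$ spanning $U$ that enters each member exactly once. To see this, contract a minimal member, apply induction, and expand that member again from the head of the arc entering it.

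Writing $\sigma(a)=U_0\cap Z(v)$ for $a=(u,v)$, we obtain
$$\gamma\le c(F)+f(U\cap R)=\sum_{a\in F}c_a^{\sigma(a)}+\sum_C\ \sum_{W\in\mathcal L(C,\sigma_C)}\pi^{\sigma_C}_W+f(U_0).$$
Every arc of $F$ is tight or was emitted with the label $\sigma(a)$, and arc tokens have nonnegative prices. By Lemma 9(i) and (iii), the right-hand side is therefore at most the price of the derivation. This proves the claim.

Now take any solution of (1)–(4). Using (4), the definition of $c_a^\sigma$, and then (2) and (3), we get
$$
\begin{aligned}
cz+fy&\ge\sum_{(a,\sigma)}c_az_a^\sigma+\sum_{v\in X}f_v\,\mu[v]\\
&\ge\sum_{(a,\sigma)}c_a^\sigma\,\mu[a,\sigma]+\sum_{(C,\sigma)}\ \sum_{W\in\mathcal L(C,\sigma)}\pi^\sigma_W\,\mu[C,\sigma]+\sum_{v\in X}f_v\,\mu[v]\\
&=\sum_q\operatorname{price}(q)\,\mu_q .
\end{aligned}
$$

Let $d(i)$ be the infimum of the prices of the derivations of state $i$. It is finite: the state has a derivation, only vertex tokens can have negative prices, and no derivation emits a vertex twice. For a rule $q$ with conclusion $j$,
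$$\operatorname{price}(q)\ge d(j)-\sum_i m(q,i)\,d(i).$$
Multiply by $\mu_q$ and sum over all rules other than Finish. By (1), the right-hand sides add up to $d(i^*)$. Hence
$$cz+fy\ge\operatorname{price}(\text{Finish})+d(i^*)\ge\gamma,$$
where the last step is Claim 2. Thus $Q'\subseteq Q(R)$. □

## 6. Projection of $Q(R)$

When $T\ne\emptyset$, we fix $r\in T$ and may assume that $G$ is connected. Indeed, either there is no Steiner tree or all Steiner trees lie in the component of $r$. Note also that adding $r$ to a set raises its bidimensionality by at most 1. To see this, merge the grid row containing $r$ with an adjacent row, and merge two adjacent columns.

**Proof of Theorem 1.** Conditions (i) and (ii) are equivalent, because $\mathcal C$ is closed and every planar graph is a minor of a grid. Clearly (iii) implies (iv), and (iv) implies (i) by Proposition 4.

Assume (ii). If $T\ne\emptyset$, apply Theorem 3 with $R=N\cup\{r\}$. The equation
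$$z(\vec E)=y(N)+|T|-1$$
holds for every Steiner arborescence and fails as soon as a nonzero vector of $\mathbb R_+^{\vec E}$ is added. It therefore cuts out of $Q(R)$ the convex hull of the Steiner arborescences. Setting $x_{uv}=z_{(u,v)}+z_{(v,u)}$, and $y_v=1$ for $v\in T$, maps this face onto $P(G,T)$.

If $T=\emptyset$, then $P(G,\emptyset)$ is the convex hull of the $n$ polytopes $P(G,\{r\})$. The preceding argument applies to each of them, and the disjunctive formulation of Balas [2] combines the results. This proves (iii). □

**Proof of Theorem 2.** Again (ii) implies (iii), and (iii) implies (i) by Proposition 4.

Assume (i). If $T=\emptyset$, the dominant is given by $x,y\ge0$ and $y(V)\ge1$. Otherwise, let $R$ consist of $r$ and the vertices of a maximal matching of mixed edges. This set meets every mixed edge, and $\operatorname{bd}(R)$ is bounded by Lemma 5. So Theorem 3 gives a compact formulation of the projection $Q_z$ of $Q(R)$ onto $z$. The dominant $P^\uparrow(G,T)$ consists of the pairs $(x,y)$ for which some $z\in Q_z$ satisfies
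$$x_{uv}\ge z_{(u,v)}+z_{(v,u)}\quad(uv\in E),\qquad y_v\ge\sum_{u:\,uv\in E}z_{(u,v)}\quad(v\ne r),\qquad y_r\ge1 .$$
This proves (ii). □

All these constructions take polynomial time for a fixed class. The NP-hardness asserted in Section 2 is that of the planar Steiner tree problem [8]. For Theorem 1, replace the terminals by pendant edges of large negative cost.

Setting arc variables to zero defines a face of $Q(R)$. So the same formulations solve the Steiner arborescence problem with nonnegative costs in any digraph whose underlying instance excludes a fixed planar labelled minor. When $\operatorname{bd}(N)$ is bounded, the arc and vertex costs may have arbitrary signs.

## 7. Open problems

Theorems 1 and 2 concern classes. They do not say that every instance containing the grid obstruction has a complicated polytope, because contracting a mixed edge to a Steiner vertex does not correspond to taking a face. A finer classification would treat the classes closed only under contractions in which terminals remain terminals. Steiner vertices of degree three can encode matchings, so lower bounds of the kind proved in [18] would have to enter.

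The degree of our polynomial bound grows with the excluded instance. We do not know whether $P(G,T)$ always has a formulation of size $h(\operatorname{bd}(N))\,n^{O(1)}$ for some function $h$.

## References

[1] D. Avis and H.R. Tiwary, "On the extension complexity of combinatorial polytopes," *Mathematical Programming* 153 (2015) 95–115.

[2] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Applied Mathematics* 89 (1998) 3–44.

[3] S.E. Dreyfus and R.A. Wagner, "The Steiner problem in graphs," *Networks* 1 (1971) 195–207.

[4] J. Edmonds, "Optimum branchings," *Journal of Research of the National Bureau of Standards* 71B (1967) 233–240.

[5] D. Eppstein, "Diameter and treewidth in minor-closed graph families," *Algorithmica* 27 (2000) 275–291.

[6] R.E. Erickson, C.L. Monma and A.F. Veinott, "Send-and-split method for minimum-concave-cost network flows," *Mathematics of Operations Research* 12 (1987) 634–664.

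[7] D.R. Fulkerson, "Packing rooted directed cuts in a weighted directed graph," *Mathematical Programming* 6 (1974) 1–13.

[8] M.R. Garey and D.S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM Journal on Applied Mathematics* 32 (1977) 826–834.

[9] M.X. Goemans, "The Steiner tree polytope and related polyhedra," *Mathematical Programming* 63 (1994) 157–182.

[10] M. Gorsky, E. Protopapas and S. Wiederrecht, "Quickly excluding an annotated planar graph," arXiv:2602.06516 (2026).

[11] C. Groenland, J. Nederlof and T. Koana, "A polynomial time algorithm for Steiner tree when terminals avoid a rooted $K_4$-minor," arXiv:2410.06793 (2024).

[12] M. Grohe, "Local tree-width, excluded minors, and approximation algorithms," *Combinatorica* 23 (2003) 613–632.

[13] B.M.P. Jansen and C.M.F. Swennenhuis, "Steiner tree parameterized by multiway cut and even less," in: *Proceedings of the 32nd European Symposium on Algorithms* (2024).

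[14] R.K. Martin, "Using separation algorithms to generate mixed integer model reformulations," *Operations Research Letters* 10 (1991) 119–128.

[15] R.K. Martin, R.L. Rardin and B.A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Operations Research* 38 (1990) 127–138.

[16] E. Protopapas, D.M. Thilikos and S. Wiederrecht, "Colorful minors," arXiv:2507.10467 (2025).

[17] N. Robertson and P.D. Seymour, "Graph minors. V. Excluding a planar graph," *Journal of Combinatorial Theory, Series B* 41 (1986) 92–114.

[18] T. Rothvoss, "The matching polytope has exponential extension complexity," *Journal of the ACM* 64 (2017) Article 41.

[19] R.T. Wong, "A dual ascent approach for Steiner tree problems on a directed graph," *Mathematical Programming* 28 (1984) 271–287.
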